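# A note on hyperbolic manifolds and the limits of preserving paths by random projections

Claude

*Autonomous unpublished manuscript*

**Abstract**

Verma bounded the dimension at which a random projection preserves all path lengths, up to a factor $1\pm\epsilon$, on an $n$-manifold with bounded second fundamental form. We determine how far this bound can be lowered for closed manifolds when $n$ and $\epsilon$ are fixed, the volume is large and the failure probability is small. For curves and surfaces we find the best possible dimension up to an additive $1+o(1)$. For $n\ge3$ we do the same under a fixed, sufficiently large Lipschitz bound on the second fundamental form. Without that bound, an additive constant depending on $n$ and $\epsilon$ remains. For $n\ge2$ the lower bound comes from finite covers of arithmetic hyperbolic manifolds. Under the Lipschitz bound, every asymptotically worst example has nearly constant negative curvature on most of its volume.

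## 1 Introduction

A random projection of small rank nearly preserves the distances on a low-dimensional submanifold $M\subset\mathbb R^D$ (Baraniuk and Wakin [2009], Clarkson [2008]). Verma [2011] gave an explicit version for path lengths. If the second fundamental form is bounded by $1/\tau$, and $G$ is the geodesic covering number at scale $\tau\epsilon^2/2^{18}$, then any dimension
$$d\ \ge\ \frac{64}{\epsilon^2}\ln\frac{4G}{\delta}+\frac{64n}{\epsilon^2}\ln\frac{117}{\epsilon}$$
preserves all path lengths up to $1\pm\epsilon$ with probability $1-\delta$. We ask what the best bound of this kind is, and which manifolds force it.

Eftekhari and Wakin [2015] and Dirksen [2016] sharpened and generalized the upper bounds, with no claim that their constants are optimal. The approximate calculations and simulations of Lahiri et al. [2016], on Gaussian random manifolds, indicate that the earlier constants are far from tight. Iwen et al. [2021] proved lower bounds for arbitrary maps that preserve Euclidean distances, but these stay bounded as $\epsilon\to0$.

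We show that for closed manifolds, with $n,\epsilon,\delta$ fixed and $G\to\infty$, the best dimension in Verma's theorem is
$$\frac{\ln G+(n-1)\ln\ln G}{\epsilon+\epsilon^2/2-\ln(1+\epsilon)}+O(1).$$
The coefficient of $\ln G$ lies between $1/\epsilon^2$ and $1.24/\epsilon^2$. Our main work concerns the constant term, which we identify when size is measured by volume and $\delta\to0$. For $n\ge3$ this last step assumes a Lipschitz bound on the second fundamental form.

The constant term is set by a geometric problem: how much volume can the unit tangent vectors sweep out in $S^{D-1}$, per unit volume of $M$? We solve it with an entropy inequality for quadratic maps (Lemma 7). For $n\ge2$ the maximizing second fundamental form has zero mean curvature and constant negative sectional curvature. No closed submanifold of Euclidean space has it everywhere, since none is minimal. Nevertheless, closed hyperbolic manifolds approach it uniformly (Lemma 8).

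The probabilistic arguments adapt classical methods for high excursions of random fields (Pickands [1969], Aldous [1989], Piterbarg [1996]). The additional point is that our upper bound is uniform over all manifolds in the class and all ambient dimensions.

## 2 The worst manifolds for preserving paths

### 2.1 Notation and Preliminaries

Throughout, $M\subset\mathbb R^D$ is a smooth, compact, connected $n$-dimensional submanifold without boundary, and $D_G$ is its geodesic distance. We rescale so that $\tau=1$. Thus the second fundamental form satisfies $\|B_p(v,v)\|\le1$ for unit $v\in T_pM$. By polarization, $\|B_p(v,w)\|\le\|v\|\|w\|$.

Let $P_p$ be the orthogonal projector onto $T_pM$. We extend $B_p$ to $\mathbb R^D\times\mathbb R^D$ by applying $P_p$ to both arguments. Let $\mathcal M(V,\Lambda)$ be the class of such manifolds, in all ambient dimensions, for which $\operatorname{vol}M\le V$ and
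$$\|B_p-B_q\|\le\Lambda\,D_G(p,q)\qquad\text{for all }p,q\in M,$$
in operator norm. The value $\Lambda=\infty$ imposes no condition and gives Verma's hypothesis.

Let $\phi$ be the orthogonal projection onto a uniformly random $d$-dimensional subspace, and let $\Phi=\sqrt{D/d}\,\phi$. All our results concern this map. Write $\mathrm{Fail}_d(M)$ for the probability that $\Phi$ changes the length of some path in $M$ by a factor outside $[1-\epsilon,1+\epsilon]$. This happens exactly when some unit tangent vector $v$ has $\|\Phi v\|\notin[1-\epsilon,1+\epsilon]$. Let $\mathrm{Fail}_d(V,\Lambda)$ be the supremum of $\mathrm{Fail}_d(M)$ over $M\in\mathcal M(V,\Lambda)$ with $D\ge d$.

We fix $n\ge1$ and $0<\epsilon<1$, and implied constants may depend on both. Put
$$u=1+\epsilon,\qquad \sigma=u-\frac1u,\qquad I=\frac{u^2-1}{2}-\ln u .$$
With $s_n=\operatorname{vol}S^{n-1}$ (so $s_1=2$), define
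$$\lambda_d=\frac{s_n}{\sqrt2\,u\,(2\pi)^n}\,(\sigma^2d)^{n-1}e^{-Id},\qquad \rho_1=1,\qquad\rho_n=\Big(\frac{n}{2n-2}\Big)^{(n-1)/2}\quad(n\ge2).$$
Note that $\rho_2=1$.

### 2.2 Main Result

**Theorem 1** *There is a finite $\Lambda_n$, depending only on $n$, such that the following hold.*

i) *If $\Lambda_n\le\Lambda\le\infty$, then as $\min(V,d)\to\infty$,*
$$\mathrm{Fail}_d(V,\Lambda)\ \ge\ 1-\exp\big(-(\rho_n-o(1))V\lambda_d\big).$$
*For $n\ge2$ the examples are embeddings of finite covers of one arithmetic hyperbolic manifold.*

ii) *Fix $\Lambda$, and suppose that $n\le2$ or $\Lambda<\infty$. Then as $d\to\infty$, uniformly in $V$,*
$$\mathrm{Fail}_d(V,\Lambda)\ \le\ (\rho_n+o(1))V\lambda_d .$$
*If $n\ge3$ and $\Lambda=\infty$, this holds with $1$ in place of $\rho_n$.*

Define the *optimal dimension* of a class of manifolds to be the least $d^*$ such that every $d\ge d^*$ gives failure probability at most $\delta$ throughout the class.

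**Corollary 2** *Let $L=\ln(V/\delta)$ and*
$$d(\rho)=\frac1I\left[L+(n-1)\ln\frac{\sigma^2L}{I}+\ln\frac{\rho\,s_n}{\sqrt2\,u\,(2\pi)^n}\right].$$

i) *Fix $\Lambda\ge\Lambda_n$, and suppose that $n\le2$ or $\Lambda<\infty$. As $V\to\infty$ and $\delta\to0$, at any relative rate, the optimal dimension of $\mathcal M(V,\Lambda)$ satisfies*
$$d(\rho_n)-o(1)\ \le\ d^*\ \le\ d(\rho_n)+1+o(1).$$
*If $n\ge3$ and $\Lambda=\infty$, this holds with $d(1)$ in the upper bound.*

ii) *Fix $0<\delta<1$. As $G\to\infty$, the manifolds whose $(\epsilon^2/2^{18})$-geodesic covering number is at most $G$, with no Lipschitz condition, have optimal dimension $I^{-1}(\ln G+(n-1)\ln\ln G)+O(1)$.*

The gap $d(1)-d(\rho_n)$ is less than $n/(2\epsilon^2)$. We do not know whether a rapidly varying second fundamental form can exploit it when $n\ge3$.

**Theorem 3** *Let $n\ge2$ and $\Lambda<\infty$. Suppose that $M_d\in\mathcal M(\infty,\Lambda)$ satisfy $\mathrm{Fail}_d(M_d)\ge(\rho_n-o(1))\operatorname{vol}(M_d)\lambda_d$ as $d\to\infty$. Fix $\eta>0$. Then, outside an $o(1)$ fraction of the volume of $M_d$, we have $\|\operatorname{tr}B_p\|\le\eta$ and every sectional curvature is within $\eta$ of $-\frac{n+2}{2n-2}$.*

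Such sequences exist when $\Lambda\ge\Lambda_n$: apply Theorem 1 (i) with $V\to\infty$ and $V\lambda_d\to0$.

## 3 Proof

We first record some known tools. We then solve the geometric problem, and finally convert its solution into probability bounds.

**Lemma 4 (tails for one vector – see Lemma 2.2 of Dasgupta and Gupta [2003] for the first part)** *Let $h(\beta)=(\beta-1-\ln\beta)/2$, and let $R=\|\Phi v\|$ for a fixed unit vector $v$.*

i) *$\mathbf P[R^2\ge\beta]\le e^{-dh(\beta)}$ for $\beta\ge1$, and $\mathbf P[R^2\le\beta]\le e^{-dh(\beta)}$ for $0<\beta\le1$.*

ii) *$\mathbf P[\chi_d^2>\beta d]\sim e^{-dh(\beta)}/((\beta-1)\sqrt{\pi d})$, uniformly for $\beta$ in compact subsets of $(1,\infty)$.*

Part (ii) is the usual consequence of Stirling's formula. We have $h(u^2)=I$, $h'(u^2)=\sigma/(2u)$ and $h((1-\epsilon)^2)>\epsilon^2>I$. Put $m=2n-1$ and $p_d=\mathbf P[\chi_d^2>u^2d]$. Then
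$$\lambda_d\sim\frac{s_n}{2}\Big(\frac{\sigma^2d}{2\pi}\Big)^{m/2}p_d.\tag{1}$$

For bounded $S\subset\mathbb R^N$ and a standard Gaussian vector $g$, the *radius* of $S$ is $\sup_{y\in S}\|y\|$ and its *width* is $\mathbf E\sup_{y\in S}\langle g,y\rangle$. Its *Wills functional* is
$$W(S)=\mathbf E\sup_{y\in S}e^{\langle g,y\rangle-\|y\|^2/2}=(2\pi)^{-N/2}\int_{\mathbb R^N}e^{-\operatorname{dist}(z,S)^2/2}\,dz .$$
The first expression shows that $W$ does not depend on the ambient dimension.

**Lemma 5 (Gaussian comparison and deviation – Sudakov–Fernique, Theorem 4.1 of Mourtada [2023], and Liaw et al. [2017])**

i) *Neither the width nor $W$ increases when a set is replaced by a 1-Lipschitz image of it.*

ii) *Let $A$ be a standard Gaussian matrix with $d$ rows, and let $S$ have radius and width at most $K$. With probability at least $1-2e^{-t^2}$, we have $\sup_{y\in S}\big|\|Ay\|-\sqrt d\|y\|\big|\le CK(1+t)$, where $C$ is an absolute constant.*

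**Lemma 6 (local graphs – standard, cf. Langer [1985])** *Let $p\in M$ and $r\le1/10$. The geodesic $r$-ball about $p$ lies in a patch $q=p+x+F(x)$ of $M$, where $x\in T_pM$, $\|x\|\le r$ and $F(x)\perp T_pM$. This chart is $(1+O(r))$-bi-Lipschitz. Moreover $\|DF\|=O(r)$, and $D^2F(x)=B_q+O(r)$ on $T_pM\times T_pM$. The ball has volume comparable to $r^n$.*

Indeed, $q\mapsto P_q$ is 1-Lipschitz, so short rays in $T_pM$ lift to $M$ under $P_p$. The estimate for $D^2F$ follows from the identity $B_q(w+DFw,\,w'+DFw')=(\mathrm{Id}-P_q)D^2F(w,w')$.

Now consider the map that sends a point $(p,v)$ of the unit tangent bundle to $v\in S^{D-1}$. Parallel transport in direction $w$ moves $v$ with the normal velocity $B_p(w,v)$, while rotation within $T_pM$ moves it tangentially. So the Jacobian of this map is $J(B_p,v)$, where
$$J(B,v)=\sqrt{\det\big(\langle B(e_i,v),B(e_l,v)\rangle\big)_{i,l}}$$
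for an orthonormal basis $e_1,\dots,e_n$. Let $j(B)$ be the average of $J(B,v)$ over unit vectors $v$.

For $n\ge2$, our model is the following matrix-valued form, with the Frobenius norm:
$$B^\circ(v,w)=\sqrt{\frac n{n-1}}\left(\frac{vw^T+wv^T}{2}-\frac{\langle v,w\rangle}{n}\mathrm{Id}\right).$$
It has $\|B^\circ(v,v)\|=1$ and $J(B^\circ,v)=\rho_n$ for every unit $v$.

**Lemma 7 (the extremal second fundamental form)** *Let $B:\mathbb R^n\times\mathbb R^n\to\mathbb R^N$ be symmetric and bilinear, with $\|B\|\le1$. Then $j(B)\le\rho_n$. If $n\ge2$ and equality holds, then $\operatorname{tr}B=0$ and, for all orthonormal $v,w$,*
$$\langle B(v,v),B(w,w)\rangle-\|B(v,w)\|^2=-\frac{n+2}{2n-2}.$$

**Proof:** The case $n=1$ is immediate. Let $n\ge2$ and $k=(n-1)/2$. Put $\nu(v)=\|v\|^4-\|B(v,v)\|^2$. On the unit sphere $0\le\nu\le1$, and we write $\bar\nu$ for its average there.

**A quadratic form on matrices:** Let $\mathcal A$ be the symmetric bilinear form on symmetric matrices given by $\mathcal A(vv^T,ww^T)=\|B(v,w)\|^2$. For positive semidefinite $\Sigma,\Sigma'$ we have $0\le\mathcal A(\Sigma,\Sigma')\le\operatorname{tr}\Sigma\operatorname{tr}\Sigma'$. Define
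$$Q(\Sigma,\Sigma')=\operatorname{tr}\Sigma\operatorname{tr}\Sigma'+2\operatorname{tr}(\Sigma\Sigma')-2\mathcal A(\Sigma,\Sigma').$$
For $g\sim N(0,\Sigma)$, Wick's formula gives
$$Q(\Sigma,\Sigma)=\mathbf E\,\nu(g)+\|\mathbf E\,B(g,g)\|^2\ge0.\tag2$$
In particular, $Q(\mathrm{Id},\mathrm{Id})=n(n+2)\bar\nu+\|\operatorname{tr}B\|^2$. This special case is the averaging identity for normal curvatures used by Petrunin [2023].

**A pointwise bound:** For unit $v$, let $X(v)=-Q(\mathrm{Id},vv^T)/n$. In any orthonormal basis with $e_1=v$,
$$\sum_{i\ge2}\|B(e_i,v)\|^2=\frac n2\Big(1+X+\frac{2\nu}n\Big).$$
Hadamard's inequality and the AM–GM inequality give
$$\frac{J(B,v)}{\rho_n}\le(1-\nu)^{1/2}\Big(1+X+\frac{2\nu}n\Big)^k\le e^{kX+\psi},\qquad \psi=\Big(\frac12-\frac1n\Big)\nu-\frac{\nu^2}4.\tag3$$
The second step uses $1-\nu\le e^{-\nu-\nu^2/2}$ and $1+y\le e^y$.

Let $\mu$ be the probability measure on the sphere with density proportional to $e^{kX+\psi}$. Let $H$ be its relative entropy with respect to the uniform measure. By (3),
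$$\ln\frac{j(B)}{\rho_n}\le k\,\mathbf E_\mu X+\mathbf E_\mu\psi-H.\tag4$$
We will absorb the second term with $H/8$ and the first with $7H/8$.

**The term $\psi$:** Put $z=\nu+4/n$. Since $z+1/z\ge2$, and $\ln(1+y)\ge2y/(2+y)$ for $y\ge0$,
$$8\psi=\nu(4-2z)\le\frac{2\nu}{z}\le\ln\Big(1+\frac{n\nu}2\Big).$$
The entropy inequality $\mathbf E_\mu f\le H+\ln\mathbf E\,e^f$, with $f=8\psi$, now gives
$$\mathbf E_\mu\psi\le\frac H8+\frac{n\bar\nu}{16}.\tag5$$

**The term $X$:** Write $n\,\mathbf E_\mu vv^T=\mathrm{Id}+\Delta$. The matrix $\Delta$ has trace zero and eigenvalues $\Delta_i>-1$. Let $\Delta_+$ and $\Delta_-$ be its positive and negative parts, and let $t$ be their common trace.

Multiply $v\sim\mu$ by an independent $\chi_n$ radius. The resulting law has second moment $\mathrm{Id}+\Delta$ and relative entropy $H$ with respect to $N(0,\mathrm{Id})$. Among laws with a given second moment, the centred Gaussian minimizes this relative entropy. Hence
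$$2H\ \ge\ \sum_i\big(\Delta_i-\ln(1+\Delta_i)\big)=-\sum_i\ln(1+\Delta_i).$$
The first sum is at least $\frac12\operatorname{tr}\Delta_-^2$. The second is at least $2t^2/n$, by Pinsker's inequality for the probability vectors $(1/n)_i$ and $((1+\Delta_i)/n)_i$. So $\operatorname{tr}\Delta_-^2\le4H$ and $\operatorname{tr}\Delta_+^2\le t^2\le nH$. It follows that
$$Q(\Delta,\Delta)\le2\operatorname{tr}\Delta^2+4\mathcal A(\Delta_+,\Delta_-)\le(6n+8)H.$$

Applying (2) to $\Sigma=\mathrm{Id}+\frac47\Delta$ gives $-Q(\mathrm{Id},\Delta)\le\frac78Q(\mathrm{Id},\mathrm{Id})+\frac27Q(\Delta,\Delta)$. Since $n^2\mathbf E_\mu X=-Q(\mathrm{Id},\mathrm{Id}+\Delta)$, we obtain
$$k\,\mathbf E_\mu X\le-\frac{n-1}{16n^2}Q(\mathrm{Id},\mathrm{Id})+\frac{(n-1)(6n+8)}{7n^2}H.\tag6$$
The coefficient of $H$ is at most $7/8$, as this is equivalent to $(n-8)^2\ge0$.

**Combining the bounds:** From (4), (5) and (6),
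$$\ln\frac{j(B)}{\rho_n}\le-\frac{n-2}{16n}\bar\nu-\frac{n-1}{16n^2}\|\operatorname{tr}B\|^2\le0.$$
If $j(B)=\rho_n$, then $\operatorname{tr}B=0$ and both steps in (3) are equalities for every $v$. The second step forces $\nu=X=0$. The first then forces $\|B(v,w)\|^2=n/(2n-2)$ for all orthonormal $v,w$. Polarizing $\nu=0$ gives $\langle B(v,v),B(w,w)\rangle+2\|B(v,w)\|^2=1$, and the stated value follows. ∎

For $0<\eta<\rho_n$, call an immersion of a closed manifold *$\eta$-good* if $\|B\|<1$ and $J>\rho_n-\eta$ everywhere, and the Lipschitz constant of $B$ is less than $\Lambda_n$.

The next construction translates a harmonic form by the commensurator, as Agol [2006] does to produce large Betti numbers. Its averaging step is a weak form of Hecke equidistribution (cf. Clozel et al. [2001]), which we prove directly. For surfaces, the conclusion is close to Kazhdan's theorem on canonical metrics (see Baik et al. [2018]).

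**Lemma 8 (closed manifolds that approach the extremal form)** *One can choose $\Lambda_n<\infty$ so that, for every $0<\eta<\rho_n$, some closed connected $n$-manifold with positive first Betti number has an $\eta$-good immersion into a Euclidean space.*

**Proof:** For $n=1$, take a circle of radius slightly above $1$. Let $n\ge2$ and $\mathbf G=\mathrm{Isom}^+(\mathbb H^n)$. By Millson [1976], there is a torsion-free cocompact arithmetic lattice $\Gamma<\mathbf G$ with $b_1(\Gamma\backslash\mathbb H^n)>0$. (For $n=2$, any such lattice has this property.) The commensurator $\mathcal C$ consists of those $a\in\mathbf G$ for which $\Gamma\cap a^{-1}\Gamma a$ has finite index in both groups. It is dense in $\mathbf G$ because $\Gamma$ is arithmetic (Borel [1966]).

By Hodge theory, there is a nonconstant harmonic function $f$ on $\mathbb H^n$ such that $f\circ\gamma-f$ is an integer constant for every $\gamma\in\Gamma$. We call these constants periods. Fix $\Gamma$ and $f$ once for each $n$.

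**The average derivatives:** Fix $o\in\mathbb H^n$. For $g\in\mathbf G$, put
$$\xi(g)=\big(\nabla(f\circ g)(o),\ \nabla^2(f\circ g)(o)\big)\in\mathbb R^n\oplus\mathrm{Sym}_0,\qquad q(g)=\xi(g)\otimes\xi(g),$$
where $\mathrm{Sym}_0$ is the space of traceless symmetric matrices. Then $q$ is a continuous function on the compact space $\Gamma\backslash\mathbf G$.

The mean $\bar q$ is a symmetric operator that commutes with the stabilizer $SO(n)$ of $o$. The two summands are inequivalent irreducible real representations of $SO(n)$, so $\bar q=\alpha\,\mathrm{Id}\oplus\beta\,\mathrm{Id}$. Here $\alpha>0$ because $f$ is nonconstant. Also $\beta>0$, because $\mathbb H^n$ has no nonzero parallel vector field.

**Replacing the mean by a finite average:** We claim that convex combinations of the functions $g\mapsto q(ag)$, with $a\in\mathcal C$, approximate $\bar q$ uniformly.

For a continuous function $\varphi$ on $\Gamma\backslash\mathbf G$, let $\mathcal T_a\varphi(g)$ be the average of $\varphi(a\gamma g)$ over $\gamma\in(\Gamma\cap a^{-1}\Gamma a)\backslash\Gamma$. This is again a function on $\Gamma\backslash\mathbf G$. On a common finite cover, each term of the average has the same distribution as $\varphi$. So $\mathcal T_a$ preserves the mean and does not increase the $L^2$ norm. Nor does it increase the supremum norm or the modulus of continuity under right translations.

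Let $\mathcal K$ be the uniformly closed convex hull of all the functions $\mathcal T_{a_1}\cdots\mathcal T_{a_l}q$. It is compact by Arzelà–Ascoli, and each $\mathcal T_a$ maps it into itself. Its unique element $\varphi$ of least $L^2$ norm therefore satisfies $\mathcal T_a\varphi=\varphi$. By strict convexity of that norm, every term of this average equals $\varphi$. Thus $\varphi(ag)=\varphi(g)$ for all $a\in\mathcal C$. By density $\varphi$ is constant, so $\varphi=\bar q$. This proves the claim.

**Closing up:** Choose $a_1,\dots,a_N\in\mathcal C$ and convex weights $w_i$ such that $\sum_iw_iq(a_ig)$ is uniformly close to $\bar q$. Put $f_i=f\circ a_i$. This sum is the Gram matrix of the first and second covariant derivatives of the map $(\sqrt{w_i}f_i)_i$ at $go$, in the frame given by $g$.

All the $f_i$ have integer periods on a finite-index subgroup of $\Gamma$. For a large integer $\ell$, let $\Gamma'$ be the further finite-index subgroup on which all these periods are divisible by $\ell$. Then
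$$\iota=\Big(\sqrt{w_i}\,\frac{\ell}{2\pi}\exp\big(2\pi\sqrt{-1}\,f_i/\ell\big)\Big)_{i\le N}$$
is a map from $\Gamma'\backslash\mathbb H^n$ to $\mathbb C^N$. This manifold has $b_1>0$, since it carries the harmonic form $df$.

At each point, after a rotation of $\mathbb C^N$, the first three derivatives of $\iota$ differ from those of $(\sqrt{w_i}f_i)_i$ by $O(1/\ell)$. Because $\sum_i w_i=1$, they are bounded in terms of $f$ alone. The Gram matrix of the first two derivatives can be made as close to $\alpha\,\mathrm{Id}\oplus\beta\,\mathrm{Id}$ as we wish, so $\iota$ is an immersion.

The second fundamental form is the normal part of $\nabla^2\iota$. Its inner products, in orthonormal frames, are therefore uniformly close to those of $\kappa B^\circ$, where $\kappa=\alpha^{-1}\sqrt{\beta(n-1)/n}$. Dilating $\iota$ by slightly more than $\kappa$ gives $\|B\|<1$ and $J>\rho_n-\eta$.

Finally, the derivative of $B$ is bounded in terms of the first three derivatives of $\iota$ and a lower bound on its metric. That bound is independent of $N$ and $\eta$, and it supplies $\Lambda_n$. ∎

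We next turn volume swept by tangent vectors into failure probability, using the harmonic mean formula of Aldous [1989].

**Lemma 9 (lower bound for a fixed piece)** *Fix an immersion of a closed manifold into $\mathbb R^N$. Suppose that $J>0$ everywhere and that the map from the unit tangent bundle to $S^{N-1}$ is injective. Let $U$ be an open subset of the manifold, and let $A$ be a $d\times N$ standard Gaussian matrix. Then, as $d\to\infty$,*
$$\mathbf P\big[\|Av\|^2>u^2d\text{ for some unit tangent vector }v\text{ over }U\big]\ge\Big(\int_Uj(B_p)\,dp-o(1)\Big)\lambda_d .$$

**Proof:** The unit tangent vectors form a compact embedded $m$-manifold $T=-T$ in $S^{N-1}$. The part $T_U$ over $U$ has volume $s_n\int_Uj(B_p)\,dp$. Let $\mathcal E=\{v\in T:\|Av\|^2>u^2d\}$. With the convention $0/0=0$, the probability in question is at least
$$\mathbf E\,\frac{\operatorname{vol}(\mathcal E\cap T_U)}{\operatorname{vol}\mathcal E}=p_d\int_{T_U}\mathbf E\Big[\frac1{\operatorname{vol}\mathcal E}\ \Big|\ v\in\mathcal E\Big]dv.\tag7$$

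Fix $v$ and condition on $v\in\mathcal E$. By Lemma 4 (ii), the overshoot $E_d=\frac\sigma{2u}(\|Av\|^2-u^2d)$ converges in law to a standard exponential variable $E$. For $y\perp v$ we have $\langle Av,Ay\rangle=\|Av\|\langle g,y\rangle$, where $g$ is standard Gaussian in $v^\perp$ and independent of $E_d$. Since $N$ is fixed, $\|Ay\|^2/d=(1+o_P(1))\|y\|^2$ uniformly in such $y$.

So, for unit vectors $v'=cv+y/\sqrt d$ with $c\ge0$,
$$\frac\sigma{2u}\big(\|Av'\|^2-u^2d\big)=E_d+(1+o_P(1))\,c\sigma\langle g,y\rangle-(1+o_P(1))\frac{\sigma^2\|y\|^2}2.$$
Thus $\mathcal E$ lies within $O_P(d^{-1/2})$ of $\pm v$. After magnification by $\sqrt d$, the manifold $T$ converges near $v$ to its tangent space. There the inequality $E+\sigma\langle g,y\rangle-\sigma^2\|y\|^2/2>0$ describes a ball of radius $\sigma^{-1}(2E+\|g'\|^2)^{1/2}$, where $g'$ is the component of $g$ tangent to $T$.

Since $2E+\|g'\|^2\sim\chi^2_{m+2}$, we get the convergence in law
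$$d^{m/2}\operatorname{vol}\mathcal E\ \Longrightarrow\ 2\omega_m\sigma^{-m}(\chi^2_{m+2})^{m/2},$$
where $\omega_m$ is the volume of the unit $m$-ball. Direct integration gives $\mathbf E(\chi_{m+2}^2)^{-m/2}=\omega_m(2\pi)^{-m/2}$. Apply Fatou's lemma to the conditional expectation in (7), and then to the integral. The result follows from (1). ∎

For the upper bound, neither the manifold nor $D$ is fixed. We begin with one vector.

**Lemma 10 (a sharp tail bound, uniform in $D$)** *Uniformly in $D\ge d$ and $t\ge0$,*
$$\mathbf P[R^2\ge u^2-2ut/d]\le(1+o(1))\,p_d\,e^{(\sigma+o(1))t}.$$

**Proof:** Put $\beta=u^2-2ut/d$. The tangent line of $h$ at $u^2$ takes the value $I-\sigma t/d$ at $\beta$. If $\beta<u$, then by strict convexity $h(\max(\beta,1))$ exceeds this value by a positive constant, and Lemma 4 suffices.

Let $u\le\beta\le u^2$. We may assume $D>ud$, since otherwise the probability is zero. The variable $dR^2/D$ has the Beta$(\frac d2,\frac{D-d}2)$ law. Let $\varrho$ be the ratio of the density of $dR^2$ to that of $\chi_d^2$. On $(0,D)$,
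$$(\ln\varrho)'(y)=\frac{d+2-y}{2(D-y)}.$$
So $\varrho$ peaks at $d+2$ and falls faster to the right than to the left. Hence $\varrho(y')\ge\varrho(y)$ whenever $y'>0$ and $|y'-d-2|\le y-d-2$.

For $y\ge ud$, these points $y'$ carry $1-o(1)$ of the mass of $\chi_d^2$. Since $\mathbf E\varrho(\chi_d^2)=1$, it follows that $\varrho(y)\le1+o(1)$. Now apply Lemma 4 (ii), using $h(\beta)\ge I-\sigma t/d$ and $(u^2-1)/(\beta-1)\le e^{O(t/d)}$. ∎

**Lemma 11 (random projection of a small set of directions)** *Fix $K$. Let $v_0\in T\subset S^{D-1}$, and suppose that $\sqrt d\,(T-v_0)$ has radius and width at most $K$. Then, uniformly in $T$ and $D$,*
$$\mathbf P\big[\exists v\in T:\ \|\Phi v\|\notin[1-\epsilon,1+\epsilon]\big]\le p_d\big(W(\sigma\sqrt d\,T)+o(1)\big).$$

**Proof:** We may assume $D>d$. Write each $v\in T$ as $cv_0+y/\sqrt d$, with $y\perp v_0$ and $c=(1-\|y\|^2/d)^{1/2}$. These vectors $y$ form a set $S$ that contains $0$. It has radius and width at most $K$, and it is a 1-Lipschitz image of $\sqrt d\,T$.

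**Separating the central vector:** Let $R=\|\Phi v_0\|$ and $r=R\sqrt{d/D}$. The random subspace is spanned by a vector $rv_0+\sqrt{1-r^2}\,\omega$, where $\omega\perp v_0$ is a unit vector, and a $(d-1)$-dimensional subspace $E'$ orthogonal to $v_0$ and $\omega$. By invariance under the stabilizer of $v_0$, the pair $(\omega,E')$ is uniformly distributed and independent of $R$.

Let $\Pi$ be the projector onto $\mathbb R\omega\oplus E'$, and put
$$Z=\sup_{y\in S}\Big(\sqrt D\langle\omega,y\rangle-\frac\sigma2\|y\|^2\Big),\qquad Y=\sup_{y\in S}\Big(\frac Dd\|\Pi y\|^2-\|y\|^2\Big).$$
Both are nonnegative, and the pair is independent of $R$. For $y\in S$ we have $\|\Phi y\|^2\le\|y\|^2+Y$. Expanding the square gives
$$\|\Phi v\|^2\le c^2R^2+\frac1d\Big(2R\sqrt D\langle\omega,y\rangle_++\|y\|^2+Y\Big).\tag8$$

**Moments of $Z$ and $Y$:** Realize $\omega$ as the direction of a standard Gaussian vector $g\in v_0^\perp$. Then $\mathbf E[g\mid\omega]=(1+o(1))\sqrt D\,\omega$, and $Z$ is convex in $\sqrt D\,\omega$. Jensen's inequality and Gaussian concentration show that each exponential moment of $Z$ is uniformly bounded, and that
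$$\mathbf E\,e^{\sigma Z}\le W(\sigma S)+o(1).$$

Similarly, realize $\Pi$ as the projector onto the row space of a $d\times(D-1)$ standard Gaussian matrix $A$. Then $\mathbf E[A^TA\mid\Pi]=(D-1)\Pi$, and $Y$ is convex in $\Pi$. If $\zeta$ is the supremum in Lemma 5 (ii), then
$$\sup_{y\in S}\Big(\frac{D\,\|Ay\|^2}{(D-1)d}-\|y\|^2\Big)\le\frac{C_K(1+\zeta^2)}{\sqrt d}.$$
Jensen's inequality gives $\mathbf E\,e^{c_K\sqrt d\,Y}\le C'_K$ for some $c_K>0$.

**Expansion:** Suppose that $\|\Phi v\|>u$ and $R\le u$. Since $u^2-1=u\sigma$, (8) gives $c^2(u^2-R^2)\le(2uZ+Y)/d$. Therefore, whether or not $R\le u$, expansion implies
$$R^2\ge u^2-\frac{2uZ+Y}{d-K^2}.$$
By independence and Lemma 10, this has probability at most
$$(1+o(1))\,p_d\,\mathbf E\,e^{(\sigma+o(1))(Z+Y/(2u))}\le p_d\big(W(\sigma S)+o(1)\big).$$
The last step uses the moment bounds and Hölder's inequality. By Lemma 5 (i), $W(\sigma S)\le W(\sigma\sqrt d\,T)$.

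**Contraction:** We have $\mathbf P[Y>d^{3/4}]=o(p_d)$. Outside this event, $\|\Phi y\|/\sqrt d=o(1)$ on $S$, so $\|\Phi v\|<1-\epsilon$ forces $R\le1-\epsilon+o(1)$. By Lemma 4 (i), and because $h((1-\epsilon)^2)>I$, this also has probability $o(p_d)$. ∎

**Lemma 12 (upper bound for a whole manifold)** *As $d\to\infty$, we have $\mathrm{Fail}_d(M)\le(1+o(1))\operatorname{vol}(M)\lambda_d$ uniformly over $\mathcal M(\infty,\infty)$. For fixed $\Lambda<\infty$, uniformly over $\mathcal M(\infty,\Lambda)$,*
$$\mathrm{Fail}_d(M)\le\Big(\int_Mj(B_p)\,dp+o(1)\operatorname{vol}M\Big)\lambda_d.$$

**Proof:** Fix a small $\eta>0$, then a large $K$, and put $r=K/\sqrt d$. We let $d\to\infty$ first.

**Constructing the cells:** Order a maximal $r$-separated subset of $M$. Assign to each of its points $p$ the open geodesic $r$-ball about $p$, minus all earlier balls. By Lemma 6, this partitions $M$ into $O(r^{-n}\operatorname{vol}M)$ cells, each containing its centre.

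Only $O(1)$ of the balls come within $3r$ of a given centre. The points within $\eta r$ of a cell, but outside it, therefore lie in $O(1)$ geodesic annuli of thickness $O(\eta r)$. For large $d$ they have volume $O(\eta)r^n$.

For each centre $p$, partition the projective space of $T_pM$ in the same way. It has volume $s_n/2$, and for $n=1$ it is a single point. Parametrize the cell centred at $\pm v$ by $w\mapsto v+w$ with $w\perp v$.

In these charts, the product of two cells is a set $\Omega\subset\mathbb R^m$ of diameter $O(r)$, whose $\eta r$-neighbourhood has volume at most $\operatorname{vol}\Omega+O(\eta)r^m$. Let $\Theta(x,w)$ be the unit vector in the direction $(v+w)+DF(x)(v+w)$. Up to sign, the sets $\Theta(\Omega)$ cover all unit tangent vectors of $M$.

**Effect of the projection on one cell:** Normalization is 1-Lipschitz outside the unit ball. So on the convex set $\|x\|,\|w\|\le2r$, Lemma 6 gives
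$$\|D\Theta(\dot x,\dot w)\|^2\le\|\dot w\|^2+\|D^2F(x)(\dot x,v)\|^2+O(r)\big(\|\dot x\|^2+\|\dot w\|^2\big).$$
For the first assertion, put $\Sigma=\mathrm{Id}$. For the second, let $\Sigma$ be the Gram matrix of $B_p(\cdot,v)$, and note that $D^2F(x)=B_p+O((1+\Lambda)r)$. In both cases, for large $d$, the right side is at most $\|\Psi(\dot x,\dot w)\|^2$, where
$$\Psi=(\Sigma+\eta\,\mathrm{Id})^{1/2}\oplus(1+\eta)^{1/2}\,\mathrm{Id}.$$

Hence $\Theta(\Omega)$ is a 1-Lipschitz image of $\Psi\Omega$. By Lemma 5 (i), $\sqrt d\,(\Theta(\Omega)-v)$ has radius and width $O(K)$. Lemmas 11 and 5 (i) then bound the failure probability on this cell by $p_d(W(\sigma\sqrt d\,\Psi\Omega)+o(1))$. Moreover,
$$W(\sigma\sqrt d\,\Psi\Omega)\le\Big(\frac{\sigma^2d}{2\pi}\Big)^{m/2}\det\Psi\int_{\mathbb R^m}e^{-\sigma^2d\,\eta\operatorname{dist}(z,\Omega)^2/2}\,dz.$$
Rescale $z$ by $r$. If $K$ is large in terms of $\eta$, the points farther than $\eta r$ from $\Omega$ contribute at most $\eta r^m$. So the integral is at most $\operatorname{vol}\Omega+O(\eta)r^m$. Also $\det\Psi\le\sqrt{\det\Sigma}+O(\sqrt\eta)$.

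**Summing over the cells:** There are $O(r^{-m}\operatorname{vol}M)$ product cells, and $d^{m/2}r^m=K^m$ is fixed. The union bound gives
$$\mathrm{Fail}_d(M)\le p_d\Big(\frac{\sigma^2d}{2\pi}\Big)^{m/2}\Big[\sum_\Omega\sqrt{\det\Sigma}\,\operatorname{vol}\Omega+\big(O(\sqrt\eta)+o(1)\big)\operatorname{vol}M\Big].$$
In the first case the sum is $(1+o(1))\frac{s_n}2\operatorname{vol}M$. In the second it is a Riemann sum for $\frac{s_n}2\int_Mj(B_p)\,dp$. Its error is $o(1)\operatorname{vol}M$, because $J(B_p,v)$ has a modulus of continuity that depends only on $n$ and $\Lambda$. Apply (1) and let $\eta\to0$. ∎

Lemmas 7 and 12, together with $\rho_1=\rho_2=1$, prove Theorem 1 (ii). For the lower bound, we place many independent copies of the example from Lemma 8 in one connected manifold.

**Proof of Theorem 1 (i):** Fix a small $\eta$, and take an $\eta$-good immersion $\iota$ of a manifold $X$ from Lemma 8. Let $V_0$ be its volume. Goodness survives $C^3$-small perturbations, including perturbations into extra coordinates. The permitted size is the same on every cover of $X$.

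Since $b_1(X)>0$, there is a smooth map $t:X\to\mathbb R/\mathbb Z$ that is surjective on fundamental groups and has $0$ as a regular value. It defines connected $k$-fold cyclic covers $X_k$, with lifts $t:X_k\to\mathbb R/k\mathbb Z$. Choose a large integer $\ell$, and then an integer $k\ge\ell/\eta$.

Take any embedding $e$ of $X_k$. For a tiny $\theta>0$, put $\iota'=(\iota,\ \theta e,\ \theta\,e\otimes e)$. The image of a nonzero tangent vector $v$ at $p$ determines both $w=De(v)\ne0$ and $w\otimes e(p)+e(p)\otimes w$. Hence it determines $p$ and $v$. So Lemma 9 applies to $\iota'$ and $U=\{0<t<k-\ell\}$. For large $d$, it gives probability at least $(\rho_n-O(\eta))kV_0\lambda_d$.

For $b\ge2$, choose a smooth curve $\gamma:\mathbb R/bk\mathbb Z\to S^{b-1}$ that equals the $i$-th basis vector on $[(i-1)k,\ ik-\ell]$, and whose first three derivatives are $O(1/\ell)$. On $X_{bk}$, consider
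$$\iota''=\gamma(t)\otimes\iota'.$$
The $C^3$ norm of $\iota'$ is bounded independently of $k$ and $\ell$. So at each point, the first three derivatives of $\iota''$ differ from those of an isometric copy of $\iota'$ by at most $C/\ell$, with $C$ independent of $b,k,\ell$. For large $\ell$ and small $\theta$, the map $\iota''$ is therefore $\eta$-good and has volume at most $(1+\eta)bkV_0$.

The image of $\iota''$ contains $b$ copies of $\iota'(U)$ in mutually orthogonal subspaces. A Gaussian matrix $A$ acts independently on these subspaces. Take $b=\lfloor V/((1+2\eta)kV_0)\rfloor$. For all large $V$ and $d$, the map $A/\sqrt d$ then stretches some tangent vector by more than $u$ with probability at least
$$1-\exp\big(-(\rho_n-O(\eta))V\lambda_d\big).$$

Finally, keep $V$ and $d$ fixed. Append a small multiple $\theta'$ of an embedding of $X_{bk}$, and pad with zero coordinates. The result is an embedded manifold in $\mathcal M(V,\Lambda_n)$. As $D\to\infty$, the restriction of $\Phi^T\Phi$ to the occupied coordinates converges in law to $A^TA/d$. Stretching by more than $u$ is an open condition. Letting $D\to\infty$ and then $\theta'\to0$ shows that $\mathrm{Fail}_d(V,\Lambda_n)$ obeys the same lower bound. Since $\eta$ was arbitrary, the proof is complete. ∎

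**Proof of Corollary 2:** If $d=d(\rho)+s$ with $s$ bounded, then $\rho V\lambda_d=(1+o(1))\,\delta e^{-Is}$. Also, $\lambda_d$ is eventually decreasing. Fix $\eta>0$. By Theorem 1 (ii), every $d\ge d(\rho)+\eta$ eventually has failure probability at most $\delta$, where $\rho$ is $\rho_n$ or $1$ according to the case. By Theorem 1 (i), and because $\delta\to0$, the failure probability at $d=\lfloor d(\rho_n)-\eta\rfloor$ eventually exceeds $\delta$. This proves (i).

By Lemma 6, the volume is comparable to the covering number at scale $\epsilon^2/2^{18}$. So the class in (ii) lies between $\mathcal M(cG,\infty)$ and $\mathcal M(CG,\infty)$ for some constants $c,C>0$. The same computation, with $|s|$ a large constant, proves (ii). ∎

**Proof of Theorem 3:** By Lemma 12, $\int_{M_d}(\rho_n-j(B_p))\,dp\le o(1)\operatorname{vol}M_d$. By Lemma 7, the integrand is nonnegative. So $j(B_p)=\rho_n-o(1)$ outside an $o(1)$ fraction of the volume.

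The Gram tensors $\langle B(\cdot,\cdot),B(\cdot,\cdot)\rangle$ of forms with $\|B\|\le1$ make up a compact set. The quantities $j(B)$ and $\|\operatorname{tr}B\|$ are continuous on this set, and by the Gauss equation so are the sectional curvatures. The theorem now follows from the equality case of Lemma 7. ∎
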